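# OIS: Instance-Adaptive Global Optimization of Lipschitz Functions in the Memory of a Few Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose One-Incumbent Search (OIS), a deterministic algorithm for maximizing a Lipschitz function whose constant is unknown. ECPv2 solves this problem in little memory, but guarantees only the worst-case regret $n^{-1/d}$, and only with high probability. OIS stores $O(d+\log n)$ words, uses $O(d)$ amortized operations per unit of budget, and attains that rate with certainty. It also adapts to the objective. Down to the working precision, its regret is $O(n^{-1/\alpha})$ in near-optimality dimension $\alpha>0$ and $e^{-\Omega(n)}$ for $\alpha=0$. These are the rates of methods that know the constant and store their whole history, and they remove the $\log n$ losses of SequOOL. The main tool is a recursive search whose overhead depends on the width of the search tree and not on its depth. For $0<\alpha<d$, we also characterize the price of not knowing the constant and show that OIS attains it.

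## 1 Introduction

Global optimization seeks the maximum of a non-convex function from its values alone. Evaluations are usually the scarce resource. Over long runs, however, storing and consulting earlier evaluations also becomes costly.

Under Lipschitz continuity, a low value rules out a whole neighborhood. Methods that exploit this well converge much faster than grid search when few regions are nearly optimal. They typically keep a growing archive, and their best guarantees require the Lipschitz constant.

Fourati, Alouini, and Aggarwal (2025) introduced ECPv2, which needs neither the constant nor the full archive. Its guarantee, however, is no better than that of pure random search. We show that fast rates, small memory and an unknown constant are compatible.

### Contributions

1. We propose OIS, which has three components:
   - a *data-driven scale*, from which the Lipschitz constant is guessed;
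   - *pruned deepening*, for search trees that widen geometrically;
   - a *ladder mechanism*, for search trees of any shape.

2. We prove a regret bound for every Lipschitz function (Theorem 1). It gives the rates $n^{-1/d}$, $n^{-1/\alpha}$ and $e^{-\Omega(n)}$ (Corollary 1), in less memory than ECPv2. A variant improves the rates of SequOOL under local smoothness of any unknown order (Theorem 2).

3. We characterize the achievable prices of adaptivity by a summability condition (Theorem 3). The lower bound holds for randomized algorithms with unlimited memory.

## 2 Related Work

With a known constant, the Piyavskii–Shubert method and DOO have instance-dependent bounds in terms of near-optimal sets (Munos 2011; Bouttier et al. 2020). Later work treats certified optimization (Bachoc, Cesari, and Gerchinovitz 2021; Zhao 2026) and cumulative regret (Ozaki and Liu 2026). It also assumes a known constant and does not restrict memory.

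With an unknown constant, AdaLIPO (Malherbe and Vayatis 2017), ECP (Fourati, Kharrat, et al. 2025) and ECPv2 filter uniform proposals. AdaLIPO has faster rates under a growth condition, but keeps every evaluation.

Among tree methods, SOO (Munos 2011) reaches $(n/\log n)^{-1/\alpha}$ if its depth limit is tuned to $\alpha$. The strongest parameter-free guarantee we know is that of SequOOL (Bartlett, Gabillon, and Valko 2019). Its regret is $O((n/\log^2 n)^{-1/\alpha})$ for $\alpha>0$ and $e^{-\Omega(n/\log n)}$ for $\alpha=0$. Both methods store a frontier that grows with $n$. Dividing a budget among guesses of the smoothness, as we do, is standard (Grill, Valko, and Munos 2015).

Iterative deepening is classical (Korf 1985). Zhu and Huang (2025) use it to obtain worst-case rates for noisy Lipschitz bandits in logarithmic space; see also Lyu and Huang (2026). On narrow trees its cost is quadratic in the depth.

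Our ladder borrows two ideas from memory-limited branch and bound. From Karp, Saks, and Wigderson (1986) and Borst et al. (2022), it takes the recursive extension of an explored tree below its frontier, with recursive calls charged by their increments as in the latter. From Helmert et al. (2019), it takes binary search with budgeted depth-first searches. The overheads in those works grow with the size of the tree or with the precision, so they do not yield $e^{-\Omega(n)}$. Ours depends only on the width.

## 3 Global Optimization of Lipschitz Functions

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with non-empty interior. The algorithm is given its diameter $D$, a point $x_0\in\mathcal X$, and the Euclidean projection $\Pi$ onto $\mathcal X$. For boxes and balls, $\Pi$ takes $O(d)$ time. We write $\log$ for $\log_2$, and $C$ for absolute constants.

**Assumption 1.** The function $f:\mathcal X\to\mathbb R$ is non-constant and $k$-Lipschitz in the Euclidean norm, for an unknown $k$.

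Let $f^\star=\max f$. The regret $\mathcal R(n)$ is $f^\star$ minus the best value seen within a budget of $n$ evaluations. Repeated evaluations of a point count against the budget. Define
$$\operatorname{osc}f=f^\star-\min f,\qquad \kappa=\frac{kD}{\operatorname{osc}f}\ge1,\qquad r_i=\sqrt d\,D\,2^{-i}.$$
Let $\mathcal X_\varepsilon=\{x:f(x)\ge f^\star-\varepsilon\}$, and let $\mathcal N(E,r)$ be the least number of closed balls of radius $r$ that cover $E$.

**Definition 1 (Instance Complexity).** Put $N_i=\mathcal N(\mathcal X_{kr_i},r_i)$ and
$$S_h=\sum_{i=0}^hN_i,\qquad N_h^{\max}=\max_{i\le h}N_i,\qquad T_h=\min\Big\{\sum_{i=0}^hS_i,\ \ S_h\log^6(2N_h^{\max})\Big\}.$$

The benchmark is $S_h$. With $k$ known and unlimited memory, the standard analysis of DOO gives regret $O(kr_h)$ after $C^dS_h$ evaluations.

**Definition 2 (Near-Optimality Dimension).** The function $f$ has near-optimality dimension $\alpha\ge0$ with constant $N$ if
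$$\mathcal N(\mathcal X_{kr},r)\le N(D/r)^\alpha\qquad\text{for all }0<r\le D.$$

Every $f$ satisfies this with $\alpha=d$ and $N=3^d$. A function with finitely many maximizers and linear decrease away from them has $\alpha=0$.

## 4 Background

ECPv2 tests each uniform proposal against the $m$ worst points seen, using randomly projected distances. Its slope starts at $\varepsilon_1$ and grows by factors of $\tau>1$, and $\beta>1$ controls the projection. Its main guarantee (Fourati, Alouini, and Aggarwal 2025, Theorem 2) is
$$\mathcal R(n)\le kD\left(\frac{\log_\tau(k/\varepsilon_1)\,\ln(1/\xi)}{n}\right)^{1/d}\tag{1}$$
with probability $1-\beta^{-2}-\xi$. It stores $O((m+d)\log(\beta n))$ numbers. Two limitations motivate our work.

**No Adaptation:** Bound (1) does not improve when the near-optimal sets are small.

**Uniform Proposals:** Take $f(x)=-\|x\|_2$ on the unit ball. By a union bound, with probability at least $1/2$, none of $T$ uniform proposals has regret below $(2T)^{-1/d}$. So no acceptance rule can beat the worst-case rate in running time, even on this function. The proposals themselves must change.

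## 5 OIS

OIS takes a budget $n$ and a precision $H\ge1$, which is the number of bits per coordinate. It also takes non-decreasing positive weights with $\sum_{a\ge0}1/w(a)\le1$. The default is $w(a)=2(a+2)\lceil\log(a+2)\rceil^2$.

Split the cube $x_0+[-D,D]^d$ recursively into $K=2^d$ equal subcubes. A cube $v$ of depth $|v|$ has center $z_v$ and half-diagonal $r_{|v|}$. Put $x_v=\Pi z_v$ and $f_v=f(x_v)$. Call $v$ a *node* if $\|z_v-x_v\|_2\le r_{|v|}$.

The parent of a node is a node, by the triangle inequality. A cube $v$ containing a point $x\in\mathcal X$ is a node, and since $\Pi$ is non-expansive,
$$\|x_v-x\|_2\le r_{|v|}.\tag{2}$$

A *step* examines one cube. If the cube is a node, the step *visits* it: it evaluates $f_v$ and updates the *incumbent* $y$, the best value seen so far.

**Definition 3 (Acceptance).** A *slack* is a positive non-increasing sequence $e_i\to0$, with $e_{-1}=\infty$. A visited node is *accepted* if $f_v+e_{|v|}\ge y$, and *rejected* otherwise. The slack is *valid* if some infinite branch $v_0,v_1,\dots$ from the root satisfies $f_{v_i}\ge f^\star-e_i$ for all $i$. We write
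$$G_i=\{\text{nodes }v:\ |v|=i,\ f^\star-f_v\le9e_{i-1}\},\qquad \Gamma_h=\sum_{i=0}^h|G_i|.$$

By (2), the slack $e_i=\lambda r_i$ is valid whenever $\lambda\ge k$.

**Lemma 1.** For $E\subset\mathcal X$ and $\rho>0$, at most $\big(3(2+\rho/r_i)\big)^d\mathcal N(E,\rho)$ nodes of depth $i$ have $x_v\in E$. If $e_i=\lambda r_i$ with $\lambda\le2k$, then
$$\Gamma_h\le7\cdot200^dS_h,\qquad \max_{i\le h}|G_i|\le200^dN_h^{\max}.$$

Algorithm 1 calls two routines, Deepen and Ladder, defined in Sections 7 and 8. Each run starts afresh except for the incumbent. It ends when it finishes or uses up its steps.

**Algorithm 1: OIS**

```
1  run Deepen for ⌈n/3⌉ steps, accepting every node
2  ε̂ ← (y − smallest value seen)/D;  if ε̂ = 0, go to line 7
3  for a = 0, 1, 2, … while n_a := ⌊n/(3w(a))⌋ ≥ 1:
4      use the slack e_i = 2^(a+1) · ε̂ · r_i
5      run Deepen for n_a steps
6      for L = 8, 16, 32, … with L ≤ min{2 log n, 4n_a}:
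           run Ladder(L) for ⌊4n_a/L⌋ steps
7  return the best point evaluated
```

Since $\sum_L4/L\le1$, the algorithm takes at most $n$ steps.

## 6 Data-Driven Scale $\hat\varepsilon$

The quantity $\hat\varepsilon$ is the lower bound $\varepsilon_t^\oslash$ of ECPv2, computed on a grid. The next lemma shows that it is within a factor $2\kappa$ of $k$ whenever our regret bound is non-trivial. This removes the need for an initial slope $\varepsilon_1$.

**Lemma 2.** If $h\le H$, $16kr_h<\operatorname{osc}f$ and $n\ge C^dT_h$, then $k/(2\kappa)\le\hat\varepsilon\le k$.

## 7 Pruned Deepening

A *sweep from $u$ to depth $i$* is a depth-first search. It visits $u$, and it visits the children of every accepted node of depth less than $i$. **Deepen** sweeps from the root to the depths $0,1,\dots,H$ in turn.

**Lemma 3.** With a valid slack and $h\le H$, Deepen reaches regret at most $e_h$ within $2K\sum_{i\le h}\Gamma_i$ steps.

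Lemmas 1–3 are proved in Appendix C. When the sets $G_i$ have bounded size, the bound of Lemma 3 is quadratic in $h$, and it gives only $e^{-\Omega(\sqrt n)}$.

## 8 Ladder Mechanism

To do better, a search must advance many levels per pass. But the incumbent may be too poor to prune at those levels, and a plateau just below the maximum can then absorb any budget.

Ladder limits this waste by raising the allowance of each subtree in small proportional increments. A subtree that exhausts its allowance either contains that many nodes of $\bigcup_iG_i$ or soon falls below the incumbent. Only its last increment can be wasted. Small allowances are handled directly in memory, which makes the recursion depth independent of $H$.

Fix an integer $L\ge8$ and set
$$W=2^L,\qquad \eta=1/L,\qquad \ell=1+\lfloor H/W^4\rfloor,\qquad M=\max\{1,H/W\}.$$
The allowances $b_j$ and increments $c_j$ are
$$b_0=c_0=\ell,\qquad c_j=\lceil\eta b_{j-1}\rceil,\qquad b_j=b_{j-1}+c_j.$$
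Let $J$ be the first index with $b_J\ge W(H+1)$. We use three subroutines.

**Sweep$(u,i,B)$** sweeps from $u$ to depth $i$. It *aborts* as soon as it has accepted more than $B$ nodes, or more than $W$ nodes of depth $i$. Otherwise it *completes*.

**Beam$(u,B)$** explores from $u$ breadth-first, visiting the children of accepted nodes of depth less than $H$. It stops as soon as it has accepted more than $B$ nodes, or more than $W$ nodes of one depth, or has nothing left to visit.

**Push$(u,B)$** performs a binary search over the depths $|u|,|u|+\ell,|u|+2\ell,\dots$ up to $H$, with Sweep$(u,\cdot,B)$ as the test. The sweep to depth $|u|$ always completes. The search finds a depth $i$ whose sweep completed, such that either $i+\ell>H$ or the sweep to depth $i+\ell$ aborted. Push then repeats the sweep to depth $i$ and returns $i$. If $\ell>1$, this last sweep runs Beam$(v,W\ell)$ at each accepted node $v$ of depth $i$.

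**Ladder$(L)$** calls Grow$(\mathrm{root},j)$ for $j=0,1,\dots,J$.

**Algorithm 2: Grow$(u,j)$**

```
1  if b_j ≤ M: run Beam(u, b_j) and return
2  Push(u, b_j);  i ← Push(u, b_j);  q ← 0
3  for t = 0, 1, 2, …:                                      (round t)
4      run Sweep(u, i, b_j), and at each accepted v of depth i:   (site)
5          if Sweep(v, H, b_t) aborts:                      (test)
6              q ← q + c_t                                  (charge to v)
7              if q ≥ (1+η)² c_j: return
8              Grow(v, t)
9      if no test aborted in this round: return
10     Push(u, b_j)
```

**Lemma 4.** Suppose the slack is valid, $h\le H$, and $|G_i|\le2^L$ for all $i\le h$. Then Ladder$(L)$ reaches regret at most $8e_h$ within $CKL^5\Gamma_h$ steps.

The proof is in Appendix A.

## 9 Computational Complexity Gains

**Proposition 1.** Apart from its inputs and the point being evaluated, OIS stores $O(dH+\log^2n)$ bits and $O(1)$ real numbers. It uses at most $n$ projections and $O(nd)$ operations on real numbers and on words of $O(H+\log n)$ bits.

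The proof is in Appendix C. The stored real numbers are function values and scale factors; they do not encode the search history.

Naming one cube of depth $H$ already takes $dH$ bits, so the memory is that of a constant number of points, plus counters. In words it is $O(d+\log n)$, against $O((m+d)\log(\beta n))$ for ECPv2. All our guarantees hold up to $h=H$, so no surplus precision is needed.

| Method | Needs $k$ | Memory | Regret, $\alpha>0$ | Regret, $\alpha=0$ |
|---|---|---|---|---|
| DOO | yes | $O(n)$ points | $n^{-1/\alpha}$ | $e^{-\Omega(n)}$ |
| SequOOL | no | $O(n)$ points | $(n/\log^2n)^{-1/\alpha}$ | $e^{-\Omega(n/\log n)}$ |
| ECPv2 | no | $O((m+d)\log(\beta n))$ words | $n^{-1/d}$ | $n^{-1/d}$ |
| **OIS (this work)** | no | $O(d+\log n)$ words | $n^{-1/\alpha}$ | $e^{-\Omega(n)}$ |

*Table 1: Guarantees as functions of $n$, above the working precision.*

## 10 No-Regret Guarantees

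Write $w_\kappa=w(\lceil\log\kappa\rceil)$. With the default weights, $w_\kappa$ grows like $\log\kappa\,(\log\log\kappa)^2$. The proofs for this section are in Appendix B.

**Theorem 1 (Finite-Time Regret Bound).** There is an absolute constant $C$ such that, under Assumption 1, for every $0\le h\le H$,
$$n\ge C^d\,w_\kappa\,T_h\quad\Longrightarrow\quad\mathcal R_{\rm OIS}(n)\le16\,k\,r_h.$$

**Corollary 1 (Rates).** Let $\delta_H=16kr_H$.

(a) For every $f$ satisfying Assumption 1,
$$\mathcal R_{\rm OIS}(n)\le\delta_H+CkD\,n^{-1/d}.$$
In particular, OIS with $H=\lceil\log(2dn)\rceil$ is no-regret.

(b) If $f$ has near-optimality dimension $\alpha>0$ with constant $N$, and $\bar\alpha=\min\{\alpha,1\}$, then
$$\mathcal R_{\rm OIS}(n)\le\delta_H+32\,kD\left(\frac{C^dw_\kappa N}{\bar\alpha^2\,n}\right)^{1/\alpha}.$$

(c) If $f$ has near-optimality dimension $0$ with constant $N$, then
$$\mathcal R_{\rm OIS}(n)\le\delta_H+64\sqrt d\,kD\;2^{-n/(C^dw_\kappa N\log^6(2N))}.$$

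SequOOL also adapts to smoothness of other orders, such as quadratic peaks. Its rates can be improved in that setting too.

**Theorem 2 (Local Smoothness of Unknown Order).** There is a deterministic algorithm, with the resources of Proposition 1 and no knowledge of $f$, that has the following property. Suppose $f$ has a maximizer $x^\star$ and, for some $\nu,p,N>0$ and $\alpha\ge0$,
$$f(x)\ge f^\star-\nu\|x-x^\star\|_2^p\quad(x\in\mathcal X),\qquad \mathcal N(\mathcal X_{\nu r^p},r)\le N(D/r)^{p\alpha}\quad(0<r\le D).$$
Then the regret is $O\big(2^{-pH}+(n/\log n)^{-1/\alpha}\big)$ if $\alpha>0$, and $O\big(2^{-pH}+e^{-\Omega(n)}\big)$ if $\alpha=0$. The constants depend only on $d,D,\nu,p,N,\alpha$.

**Discussion.** Part (a) of Corollary 1 has the rate of (1), without the failure probability or the factor $\log_\tau(k/\varepsilon_1)$. Part (b) is polynomially faster whenever $\alpha<d$. Part (c) is exponentially faster, and covers the example of Section 4.

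The leading constant of (1) can also be retained, by spending half the budget on uniform samples. The set $x^\star+\theta(\mathcal X-x^\star)$ has relative volume $\theta^d$, so this gives regret at most $kD(2\ln(1/\xi)/n)^{1/d}$ with probability $1-\xi$. That is no larger than (1) once $k\ge\tau^2\varepsilon_1$.

## 11 Principled Choice of the Weights

The factor $w_\kappa$ is the price of not knowing $k$. By Corollary 1(b) with $H$ large enough, every non-decreasing $w$ with $\sum_a1/w(a)<\infty$ is achievable up to a constant factor. The converse is proved in Appendix D.

**Theorem 3 (Price of Adaptivity).** Let $\mathcal X=[-1,1]^d$ and $0<\alpha<d$, and let $w$ be positive and non-decreasing. Suppose that for every $n$ some algorithm, possibly randomized and with unlimited memory, guarantees
$$\mathbb P\Big[\mathcal R(n)\le kD\,(w_\kappa N/n)^{1/\alpha}\Big]\ge\tfrac12$$
for all $k$, all $N$, and all non-constant $k$-Lipschitz $f$ of near-optimality dimension $\alpha$ with constant $N$. Then $\sum_a1/w(a)<\infty$.

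Thus a price of order $\log\kappa\,(\log\log\kappa)^2$ is achievable in the memory of a few points. A price of order $\log\kappa\,\log\log\kappa$ is impossible with any memory.

## 12 Conclusion

OIS attains the near-optimality rates of DOO without the Lipschitz constant and without an archive. For $0<\alpha<d$, its price of adaptivity is the best possible.

The results are theoretical. The constant $C^d$ is large, so the fast rates say nothing about budgets that are small compared with $C^d$. We have not shown that the factor $\log^6(2N_h^{\max})$ is necessary, and removing it remains open.

## Appendix A: Ladder Guarantees

We first record some consequences of the parameter choices. We have $b_0\le M$, $b_j\le2b_{j-1}$ and $b_j\le(L+1)c_j$. If $\ell>1$, then $W^2\ell\le2H/W^2\le M$. Also $b_J\le4WH\le4W^2M$.

Since $H<W^4\ell$, we have $b_J/b_0\le4W^5$. The allowances at least double every $L$ indices, so $J=O(L^2)$. Finally, if $b_j>M$, then
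$$2W(\ell-1)\le\frac{2H}{W^3}\le\frac{2b_j}{W^2}\le\frac{b_j}{L(L+1)}\le\eta c_j.\tag{3}$$

### Cost of a Call

**Monotonicity.** Suppose Sweep$(u,i,B)$ has completed. Any later sweep from $u$ to depth $i$ accepts only nodes that the earlier one accepted. This follows by induction on depth, because $y$ never decreases. In particular, the later sweep completes if its cap is at least $B$. The same holds when sweeps are paused for other calls.

For a call Grow$(u,j)$ with $b_j>M$, this has two consequences.

- The sweeps in line 4 never abort, and the call has at most $\min\{W,b_j\}$ sites in total.
- A site charged in round $t$ was charged in every earlier round. Its total charge is then $c_0+\dots+c_t=b_t$, and the calls Grow$(v,0),\dots,$ Grow$(v,t-1)$ have been made.

**Lemma 5.** For any $f$, any slack and $j\le J$, Grow$(u,j)$ returns within $CKL^5c_j$ steps. At most $2L+3$ calls are nested.

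*Proof.* A sweep or beam with cap $B$ takes at most $1+KB$ steps. So a call with $b_j\le M$ costs $O(KLc_j)$. Suppose now that $b_j>M$.

*Recursive calls.* By line 7, the increments $c_t$ of all recursive calls sum to less than $(1+\eta)^2c_j$. Each such call has $b_t\le q<(1+\eta)^2c_j<2c_j$. If $c_j=1$, then $b_t=1\le b_j/2$. If $c_j\ge2$, then $b_{j-1}>8(c_j-1)\ge4c_j$, and again $b_t\le b_j/2$.

Hence $t<j$ in every recursive call. Every round but the last makes such a call, so there are at most $j+1=O(L^2)$ rounds. The nesting bound follows from $b_J\le2^{2L+2}M$.

*Pushes.* A push searches among at most $W^4$ depths, so it makes $O(L)$ sweeps. If $\ell>1$, its beams cost at most $W(1+KW\ell)=O(Kb_j)$. Thus a push costs $O(KLb_j)$.

*Tests.* Consider the test of a site $v$ in round $t$, after $s$ recursive calls on $v$. Either $s=t$, or the test of $v$ in round $s$ completed. In both cases the present test costs at most $1+Kb_s$.

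If $s\ge1$, then $b_s\le2b_{s-1}$, which is twice the charge already made to $v$. The sites with $s=0$ have $\sum b_0\le b_j+W(\ell-1)$. By line 7 and (3), the tests of one round therefore cost $O(Kb_j)$.

*Total.* Outside its recursive calls, Grow$(u,j)$ takes $O(KL^3b_j)$ steps, which is at most $AKL^4c_j$ for an absolute constant $A$. By induction on $\sigma$, a call with $b_j\le2^\sigma M$ costs at most
$$AKL^4(\sigma+1)(1+\eta)^{2\sigma}c_j.$$
Take $\sigma=2L+2$ and use $(1+\eta)^{4L+4}\le e^5$. ∎

### Progress of a Call

Assume the hypotheses of Lemma 4. Let $\Delta=f^\star-y$ be the current regret. Lemmas 6–8 concern only times at which
$$\Delta>8e_h.\tag{4}$$

Define the *horizon* $g=\min\{i:8e_i<\Delta\}$. It never decreases, and (4) gives $g\le h$. A node is *paid* if it belongs to $G_i$ for some $i\le g$. There are at most $W$ paid nodes of each depth. Let $\mu(u)$ be the number of paid nodes in the subtree of $u$, including $u$.

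Write $u\preceq v$ if $v$ lies in the subtree of $u$, and put
$$\phi(u)=\sup_{v\succeq u}\ \min\Big\{f_v,\ \min_{u\preceq v'\preceq v}\big(f_{v'}+e_{|v'|}\big)\Big\},\qquad \gamma(u)=f^\star-\phi(u)\ge0.$$
Validity of the slack gives $\gamma(\mathrm{root})=0$. We say that a node $u$ is:

- *spent* if $\Delta\le2\gamma(u)$;
- *$j$-done* if it is spent or $\mu(u)>b_j$;
- *cleared to depth $i\ge|u|$* if, for each $v\succeq u$ with $|v|\le i$, either $v$ has been visited or some node on the path from $u$ to $v$ has been rejected.

Each property persists once it holds. Under (4), the root is never spent.

**Lemma 6.**

(a) A node accepted at depth at most $g$ is paid.

(b) If $u$ is cleared to depth $i$ and is not spent, then $\Delta<2e_i$ and $i<g$. In particular $i<H$.

(c) If a sweep from $u$ starts when $\Delta\le\gamma(u)/2$, then every node it accepts is paid and has depth less than $H$.

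*Proof.* (a) Since $|v|-1<g$, we have $\Delta\le8e_{|v|-1}$. Acceptance gives $f^\star-f_v\le\Delta+e_{|v|}\le9e_{|v|-1}$.

(b) Fix $v\succeq u$. If a node on the path from $u$ to $v$ has been rejected, the minimum in the definition of $\phi(u)$ is less than $y$. Otherwise, either $v$ or its ancestor of depth $i$ has been visited, and the minimum is at most $y+e_i$. So $\phi(u)\le y+e_i$, which gives
$$\Delta\le\gamma(u)+e_i<\Delta/2+e_i.$$
Hence $\Delta<2e_i$, and so $i<g\le H$.

(c) Let $y_0$ and $\Delta_0$ be the values at the start of the sweep. If $v$ is accepted, so was every node on the path from $u$ to $v$. Therefore $\phi(u)\ge y_0-e_{|v|}$, that is,
$$e_{|v|}\ge\gamma(u)-\Delta_0\ge\Delta_0\ge\Delta.$$
Hence $|v|<g\le H$, and (a) applies. ∎

**Lemma 7.** Let Push$(u,B)$ start with regret $\Delta_0$ and horizon $g_0$, and return $i$. Suppose that at its end $u$ is not spent and $\mu(u)\le B$. Then $i>g_0-\ell$, and at its end $\Delta<\Delta_0/4$ and $g>\max\{i,g_0\}$.

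*Proof.* A sweep to a depth at most $g_0$ accepts only paid nodes, so it completes. Since $g_0\le H$, the binary search ends with $i+\ell>g_0$.

The final sweep clears $u$ to depth $i$. If $i<g_0$, then $\ell>1$ and the beams are run. At depths $i,\dots,g_0$, a beam accepts only paid nodes, hence at most $W$ per depth and $W\ell$ in all. Its caps cannot stop it before it finishes depth $g_0$.

So $u$ is cleared to depth $\max\{i,g_0\}$. Lemma 6(b) gives the bound on $g$, and also $\Delta<2e_{g_0}<\Delta_0/4$. ∎

**Lemma 8.** Suppose that $b_j\le M$, or that $u$ is $(j-1)$-done when Grow$(u,j)$ starts. If (4) holds when the call returns, then $u$ is $j$-done.

*Proof.* We use induction on $j$. Suppose that $u$ is not $j$-done at the end. Then, throughout the call, $u$ is not spent and $\mu(u)\le b_j$.

*The case $b_j\le M$.* Once $u$ has been visited, Lemma 6(b) gives $g>|u|$. When the beam starts depth $i+1$, the node $u$ is cleared to depth $i$, so $g\ge i+1$. Thus every accepted node is paid, and neither cap is exceeded. The beam therefore clears $u$ to depth $H$, contradicting Lemma 6(b).

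*The case $b_j>M$.* Lemma 7 applies to every push in lines 2 and 10. We show that the call cannot return, contradicting Lemma 5.

**Step 1: few paid nodes lie under the sites.** Let $g_0$ be the horizon at the start of the call. At that time $\mu(u)\ge b_{j-1}+1$. The first push raises the horizon to at least $g_0+1$, so the second returns $i\ge g_0-\ell+2$.

Hence at most $\ell-1$ depths lie in $[i,g_0]$. At least $b_{j-1}+1-W(\ell-1)$ paid nodes under $u$ therefore have depth less than $i$. The subtrees of the sites are disjoint and contain none of these nodes. So at all times
$$\sum_{\text{sites }v}\mu(v)<c_j+W(\ell-1).\tag{5}$$
Also $g>i$ after the second push, so every site is paid and has $\mu(v)\ge1$.

**Step 2: a site $v$ charged in round $t\ge1$ has $\mu(v)>b_{t-1}$.** Apply the induction hypothesis to Grow$(v,0),\dots,$ Grow$(v,t-1)$ in turn. It shows that $v$ was $(t-1)$-done after the last of these calls.

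If $\mu(v)>b_{t-1}$ at that time, the claim holds. Otherwise $v$ was spent, and the push that closed round $t-1$ made $\Delta\le\gamma(v)/2$. By Lemma 6(c), the test in round $t$ accepted only paid nodes, none of depth $H$. Since it aborted, $\mu(v)>b_t$.

**Step 3: line 7 does not return.** A site last charged in round $t\ge1$ has total charge
$$b_t\le(1+\eta)(b_{t-1}+1)\le(1+\eta)\mu(v).$$
A site charged only in round $0$ has total charge $\ell\le\mu(v)+\ell-1$. There are at most $W$ sites. By (5) and (3),
$$q\le(1+\eta)\sum_v\mu(v)+W(\ell-1)<(1+\eta)\big(c_j+2W(\ell-1)\big)\le(1+\eta)^2c_j.$$

**Step 4: line 9 does not return.** A round in which every test completes clears $u$ to depth $H$. This contradicts Lemma 6(b). ∎

### Proof of Lemma 4

We have $\Gamma_h\le W(H+1)\le b_J$. Let $j$ be the first index with $b_j\ge\Gamma_h$.

Suppose (4) still holds after Grow$(\mathrm{root},j)$. Applying Lemma 8 to the calls with indices $0,\dots,j$ gives $\mu(\mathrm{root})>b_j\ge\Gamma_h$. This is impossible, because $g\le h$. So $\Delta\le8e_h$ by the end of that call.

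If $j\ge1$, Lemma 5 bounds the number of steps so far by
$$CKL^5(c_0+\dots+c_j)=CKL^5b_j\le2CKL^5\Gamma_h.$$
If $j=0$, the call is a single beam from the root. As in the proof of Lemma 8, it accepts only paid nodes while (4) holds. So (4) fails within $1+K\Gamma_h$ steps. ∎

## Appendix B: No-Regret Guarantees

### Proof of Theorem 1

The claim is trivial if $16kr_h\ge\operatorname{osc}f$. Otherwise Lemma 2 applies. Let $a\ge0$ be the least integer with $\lambda:=2^{a+1}\hat\varepsilon\ge k$. Then $\lambda\le2k$ and $a\le\lceil\log\kappa\rceil$. Hence the slack $e_i=\lambda r_i$ is valid, and $n_a\ge\lfloor C^dT_h/3\rfloor$.

Suppose first that $T_h=\sum_{i\le h}S_i$. By Lemmas 1 and 3, Deepen reaches regret $e_h\le2kr_h$ within $14\cdot400^dT_h$ steps. This is at most $n_a$ when $C$ is large.

Otherwise $T_h=S_h\log^6(2N_h^{\max})$. Let $L\ge8$ be the least power of two with $2^L\ge200^dN_h^{\max}$. For large $C$ we have $n\ge200^dN_h^{\max}$, so
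$$L\le2\log(200^dN_h^{\max})\le\min\{16d\log(2N_h^{\max}),\ 2\log n\}.$$
By Lemmas 1 and 4, Ladder$(L)$ reaches regret $8e_h\le16kr_h$ within $O(400^dL^5S_h)$ steps. When $C$ is large, this is at most the $\lfloor4n_a/L\rfloor$ steps that it receives. ∎

### Proof of Corollary 1

Put $m_i=\max\{1,D/r_i\}$. For $i\le h$ we have both $m_i\le m_h$ and $m_i\le2^i\le m_h\sqrt d\,2^{i-h}$. Therefore, for $\alpha>0$,
$$\sum_{i\le h}(h-i+1)m_i^\alpha\le m_h^\alpha\sqrt d\sum_{s\ge0}(s+1)2^{-s\bar\alpha}\le\frac{4\sqrt d}{\bar\alpha^2}\,m_h^\alpha.\tag{6}$$
For $0<\theta<1$, let $h(\theta)$ be the largest $h\le H$ with $r_h\ge D\theta$. Then $m_{h(\theta)}\le1/\theta$, and either $h(\theta)=H$ or $r_{h(\theta)}<2D\theta$. In (a) and (b), the case $\theta\ge1$ is trivial because $\mathcal R\le kD$.

(a) By Lemma 1 with $E=\mathcal X$ and $\rho=D$, there are at most $9^dm_i^d$ nodes of depth $i$. By (6), line 1 of Algorithm 1 finishes depth $h$ within $8\sqrt d\,18^dm_h^d$ steps. For $h=h(\theta)$ and $\theta=18(24\sqrt d/n)^{1/d}$, this is at most $n/3$. The regret is then at most $kr_h$ by (2).

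(b) We have $N_i\le Nm_i^\alpha$, so (6) gives $T_h\le4\sqrt d\,Nm_h^\alpha/\bar\alpha^2$. Apply Theorem 1 with $h=h(\theta)$ and $\theta=\big(C^dw_\kappa N/(\bar\alpha^2n)\big)^{1/\alpha}$, after enlarging $C$.

(c) We have $T_h\le(h+1)N\log^6(2N)$. Let $x=n/(C^dw_\kappa N\log^6(2N))$. The claim is trivial if $x<1$. Otherwise apply Theorem 1 with $h=\min\{H,\lfloor x\rfloor-1\}$. ∎

### Proof of Theorem 2

Assume $n\ge2$. The algorithm visits the root and then performs the two families of runs below. Each family uses at most $n\sum_{a\ge1}1/(4a^2)<n/2$ steps. Let $v_0,v_1,\dots$ be a branch of cubes containing $x^\star$. By (2), $f_{v_i}\ge f^\star-\nu r_i^p$.

*First family.* Let $m=\lceil\log n\rceil$. For all integers $a\ge1$ and $1\le s\le a^2m$, run Deepen for $\lfloor n/(4a^4m)\rfloor$ steps with the slack $e_i=2^{a-\lfloor si/(am)\rfloor}$.

Suppose $\alpha>0$. Fix an integer $a\ge\max\{p,1/p,1/(p\alpha),\log(\nu r_0^p)\}$ and take $s=\lfloor pam\rfloor$. Then $e_i\ge\nu r_i^p$ for all $i$, so the slack is valid. For $i\le am$ we also have $e_i\le2^{a+2-pi}$. Lemma 1, with $\rho$ a constant multiple of $r_i$, then gives $|G_i|=O(2^{p\alpha i})$.

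By Lemma 3, this run reaches regret $O(2^{-ph})$ within $O(2^{p\alpha h})$ steps, for every $h\le\min\{H,am\}$. It has $\Omega(n/\log n)$ steps, and $2^{p\alpha am}\ge n$. Taking the largest affordable $h$ proves the first claim.

*Second family.* For each integer $1\le W\le H$, give $\lfloor n/(4W^2)\rfloor$ steps to the following procedure. It treats the lengths $\ell=1,2,4,\dots$ in turn, ending with $\ell=\lfloor H/W\rfloor$.

A *block* from $u$ is a breadth-first search of $\ell$ levels that keeps the $W$ best nodes at each depth, with ties broken by address. Their addresses relative to $u$ take $O(dW\ell)=O(dH)$ bits. Values are re-evaluated whenever they are compared, so a block costs $O(KW^2\ell)$ steps.

Regard the final nodes of a block as the successors of $u$. Search the resulting tree depth-first from the root, to height $W$. The next sibling, in address order, is found by recomputing the block of the parent. Only one block is stored at a time, and $O(W^W)$ blocks are computed.

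Suppose $\alpha=0$. By Lemma 1, there is a constant $W_0$ such that, for every $i$, at most $W_0$ nodes of depth $i$ have value at least $f_{v_i}$. With $W=W_0$, a block from $v_i$ always keeps $v_{i+\ell}$. The procedure therefore visits $v_{W_0\ell}$ within $O(\ell)$ steps. Taking the largest affordable $\ell$ proves the second claim, which is trivial if $H<W_0$. ∎

The last argument has a constant of order $W_0^{W_0}$. In the Lipschitz case, Ladder makes the dependence on the width nearly linear.

## Appendix C: Missing Proofs

### Proof of Lemma 1

The cube of a node $v$ of depth $i$ lies within distance $2r_i$ of $x_v$. If $x_v$ lies in a ball of radius $\rho$, the cube lies in the concentric ball of radius $\rho+2r_i$. That ball has volume at most $(2\pi e/d)^{d/2}(\rho+2r_i)^d$. The cubes have disjoint interiors and volume $(2r_i/\sqrt d)^d$. Since $\sqrt{2\pi e}/2<3$, the first claim follows.

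Now let $i'=\max\{i-6,0\}$. Every $v\in G_i$ has $x_v\in\mathcal X_{kr_{i'}}$. For $i\ge6$ this holds because $9e_{i-1}\le36kr_i\le kr_{i-6}$. For $i<6$ it holds because $\mathcal X_{kr_0}=\mathcal X$.

Taking $\rho=r_{i'}\le64r_i$ gives $|G_i|\le198^dN_{i'}$. Each value of $i'$ occurs at most seven times, which proves both bounds. ∎

### Proof of Lemma 2

The upper bound is immediate. Let $i$ be the least depth with $4kr_i\le\operatorname{osc}f$. Then $1\le i\le h$ and $\operatorname{osc}f<8kr_i$.

For the slack $e_s=kr_s$, every node of depth $s\le i$ therefore lies in $G_s$. By Lemma 1, line 1 of Algorithm 1 finishes depth $i$ within $14\cdot400^d\sum_{s\le i}S_s$ steps.

If $i\ge3$, then $\mathcal X_{kr_{i-3}}=\mathcal X$, and this set contains a segment of length $D$. Hence
$$N_h^{\max}\ge\frac{D}{2r_{i-3}}=\frac{2^{i-4}}{\sqrt d}.$$
So in all cases $i+1\le6d\log(2N_h^{\max})$, and
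$$\sum_{s\le i}S_s\le\min\Big\{\sum_{s\le h}S_s,\ (i+1)S_h\Big\}\le6d\,T_h.$$

For large $C$, depth $i$ is thus finished within $n/3$ steps. Applying (2) to a maximizer and a minimizer gives
$$D\hat\varepsilon\ge\operatorname{osc}f-2kr_i\ge\tfrac12\operatorname{osc}f.\qquad∎$$

### Proof of Lemma 3

The nodes of the branch in Definition 3 are always accepted, since $f_{v_i}+e_i\ge f^\star\ge y$. So the regret is at most $e_i$ after the sweep to depth $i$.

A node $v$ accepted during that sweep satisfies $f^\star-f_v\le e_{i-1}+e_{|v|}\le2e_{|v|-1}$, so it lies in $G_{|v|}$. The sweep therefore takes at most $1+K\Gamma_i\le2K\Gamma_i$ steps. Sum over $i\le h$. ∎

### Proof of Proposition 1

The address of a cube consists of its depth and $d$ integers of at most $H$ bits. Moving to a child, a sibling or the parent takes $O(d)$ operations, so a sweep needs no stack.

All nested calls share one address. A call on $u$ stays in the subtree of $u$, and truncating the address to depth $|u|$ restores $u$. One more address holds the best point.

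By Lemma 5, $O(\log n)$ calls are nested. Each holds $O(1)$ depths and counters, of $O(\log(nH))$ bits each. This makes $O(H+\log^2n)$ bits.

At most one beam is active, and its cap satisfies $B\le M$. It holds two lists, each of at most $\min\{W,B\}+1$ nodes. These nodes lie at most $B$ levels below its starting node, so their relative addresses take $B$ bits per coordinate. A list thus takes at most $2H$ bits per coordinate. An entry is read or written with $O(d)$ shifts and masks.

Every call and every round takes at least one step. Every upward move is charged to an earlier downward move. So each step costs $O(d)$ amortized operations and one projection. ∎

## Appendix D: Analysis of the Weights

### Proof of Theorem 3

The positive constants $C_1,c_1,c_2$ below depend only on $d$ and $\alpha$. Let $p=d/(d-\alpha)$ and $f_0(x)=-\|x\|_\infty^p$. This function is $p$-Lipschitz on $\mathcal X$. For $k\ge16p$, $0<t\le1$ and $\|z\|_\infty^p\le t$, define
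$$f_z(x)=\max\{f_0(x),\ t-k\|x-z\|_2\}.$$

The function $f_z$ is $k$-Lipschitz and has maximum $t$. It equals $-1$ at the corner farthest from $z$, so $\kappa\le kD$. Since $f_0(x)\ge-t-p\|x-z\|_2$, it agrees with $f_0$ outside the ball $B(z,4t/k)$.

The $kr$-optimal set of $f_z$ lies in the union of $B(z,r)$ and a cube of half-side $(kr)^{1/p}$. For $r\le D$, its covering number at radius $r$ is at most
$$1+\big\lceil\sqrt d\,(kr)^{1/p}/r\big\rceil^d\le C_1k^{d-\alpha}(D/r)^\alpha.$$
So $f_z$ has near-optimality dimension $\alpha$ with constant $N=C_1k^{d-\alpha}$.

Put
$$k_a=2^a/D,\qquad t_a=2D\big(C_1w(a)k_a^d/n\big)^{1/\alpha}.$$
Let $a_0$ be the first index with $k_{a_0}\ge16p$. Fix any $A\ge a_0$, and take $n$ so large that $t_A\le1$. Note that $t_{a+1}\ge2t_a$.

Fix $a\in[a_0,A]$ and a point $z$ in the shell $Z_a=\{t_a/2<\|z\|_\infty^p\le t_a\}$. On $f_z$ with $(k,t)=(k_a,t_a)$, the assumed guarantee gives regret at most $t_a/2$ with probability at least $1/2$. This requires a query in $B(z,4t_a/k_a)$. The runs on $f_z$ and $f_0$ coincide until the first such query. So the run on $f_0$ also queries this ball with probability at least $1/2$.

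Any such query $x$ satisfies $|f_0(x)-f_0(z)|\le t_a/4$, and hence $-f_0(x)\in(t_a/4,2t_a]$. Let $Q_a$ be the number of queries with $-f_0(x)$ in this interval, in the run on $f_0$. Integrating over $z\in Z_a$ gives
$$\mathbb E[Q_a]\cdot\operatorname{vol}B(0,4t_a/k_a)\ge\tfrac12\operatorname{vol}Z_a.$$
The volume of $Z_a$ is a constant multiple of $t_a^{d-\alpha}$. Therefore
$$\mathbb E[Q_a]\ge c_1k_a^d\,t_a^{-\alpha}=\frac{c_2\,n}{w(a)}.$$

Because $t_{a+1}\ge2t_a$, each query is counted for at most three values of $a$. Thus $\sum_aQ_a\le3n$, and
$$\sum_{a=a_0}^A\frac1{w(a)}\le\frac3{c_2}.$$
Since $A$ is arbitrary, the series converges. ∎
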